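# LOWER BOUNDS FOR SVRG UNDER EVERY PRESCRIBED PATTERN OF LONG AND SHORT TWO-POINT STEPSIZES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The STSG method of Shao, Xue, Yu and Zheng runs SVRG with a learning rate that switches between the long and short Barzilai–Borwein stepsizes. We study what such switching can achieve on sums of smooth convex functions with a strongly convex average and a large condition number $\kappa$. Suppose that the epoch length satisfies $T\ge2200\kappa^3$ and that the first learning rate lies in the range of the two-point rates. For every pattern prescribed in advance, we determine the worst-case number of digits gained in $N$ epochs, up to powers of $\log\kappa$ and an additive constant. A periodic pattern containing a short step needs $\Theta(\kappa^{1/B})$ epochs per digit, where $B$ is an explicit dyadic sum. A typical fixed sequence of coin tosses needs $4^{\sqrt{\log_2\kappa}}$ epochs per digit up to logarithms, whereas tossing the coin during the run needs $O(\log^2\kappa)$. The lower bounds require only $T\ge\kappa$. For STSG itself, a planar example shows that the factor $1-\Theta(1/\kappa)$ cannot be improved for any $T\ge2$.

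## 1. Introduction

Training a regularized classifier on $n$ samples is an instance of

$$\min_{w\in\mathbb R^d}F(w)=\frac1n\sum_{i=1}^nf_i(w).\tag{1}$$

Here each $f_i$ is convex with an $L$-Lipschitz gradient, $F$ is $\mu$-strongly convex with minimizer $w_*$, and $\kappa=L/\mu$. The stochastic variance reduced gradient (SVRG) method [6] solves Eq. (1) in epochs, each made of one full gradient and $T$ stochastic steps. Its learning rate can be computed from consecutive full gradients by either of the two formulas of Barzilai and Borwein [1].

### 1.1. Background of two-point stepsizes in SVRG

Tan, Ma, Dai and Qian [12] used the long formula divided by $T$. For $T$ of order $\kappa^3$, they proved that the mean squared distance to $w_*$ contracts by $(1+e^{-2/\kappa})/2$ per epoch. Shao, Xue, Yu and Zheng [11] added a test that switches to the short formula, and called the result the stochastic two-point stepsize gradient (STSG) method. Their Theorem 2.7 gives a factor $\rho\in(0.68,1)$, which we read as $\rho=(1+e^{-1/\kappa})/2$. They also recall two older switching rules, alternation [3] and the ratio test [14].

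Both analyses use only the fact that the two formulas take values in $[1/L,1/\mu]$. They therefore give the same bound, $O(\kappa)$ epochs per digit, for every switching rule. Li, Wang and Giannakis [7] obtained a better complexity for a different method, with averaging and a divisor chosen from $\kappa$. For the classical method on quadratics, the two formulas have the same worst-case asymptotic factor $(\kappa-1)/(\kappa+1)$; see Li and Sun [8] and Yang and Yuan [13]. We know of no published lower bound that distinguishes switching rules inside SVRG.

### 1.2. Motivation and organization

We ask how far the rate in [11] can be improved, either by a better analysis or by a different order of long and short steps. Write $r_k=1$ if the long formula is chosen after epoch $k$, and $r_k=1/2$ if the short one is chosen. The answer is governed by

$$B_k=r_k+r_kr_{k+1}+r_kr_{k+1}r_{k+2}+\cdots,\qquad B=\sup_kB_k.\tag{2}$$

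For large $\kappa$, $T\ge2200\kappa^3$ and an initial learning rate in $[1/(TL),1/(T\mu)]$, we prove the following about the gradient norm.

- For any prescribed pattern, the worst-case number of digits gained in $N$ epochs is $\sum_{k<N}\kappa^{-1/b_k}$, up to logarithmic factors and an additive constant. Here $b_k$ is a truncation of $B_k$.
- A periodic pattern containing a short step needs $\Theta(\kappa^{1/B})$ epochs per digit, with no logarithmic gap. The lower bound holds in the plane.
- Almost every fixed sequence of fair coin tosses needs $4^{\sqrt{\log_2\kappa}}$ epochs per digit in the long run, up to logarithmic factors. If the coin is tossed after the problem is fixed, $O(\log^2\kappa)$ epochs suffice.
- STSG needs $\Omega(\kappa)$ epochs per digit, the worst order possible for a switching rule. This holds for every $T\ge2$.

Our examples are built along the trajectory, in the manner of a resisting oracle [9]. The analysis of the coin uses the geometric mean of the two stepsizes, which was studied in [2]. Random combinations of the two stepsizes were tested in [4], and benefits of randomization for nonadaptive stepsizes are proved in [5].

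Section 2 states the method and proves the upper bounds. Section 3 constructs the examples and compares the two sides. Section 4 concludes.

## 2. Algorithm

We use the co-coercivity inequality [10, Theorem 2.1.5]: if $\varphi$ is convex with an $M$-Lipschitz gradient, then

$$\|\nabla\varphi(v)-\nabla\varphi(w)\|^2\le M(\nabla\varphi(v)-\nabla\varphi(w))^\top(v-w).$$

### 2.1. Preparation: Two-point stepsizes

Let $\tilde w_k$ be the $k$-th snapshot. Put $g_k=\nabla F(\tilde w_k)$, $s_k=\tilde w_{k+1}-\tilde w_k$ and $y_k=g_{k+1}-g_k$. The two stepsizes are

$$\tau_{k+1}^{\rm long}=\frac{\|s_k\|^2}{s_k^\top y_k},\qquad\tau_{k+1}^{\rm short}=\frac{s_k^\top y_k}{\|y_k\|^2}.$$

They satisfy $1/L\le\tau_{k+1}^{\rm short}\le\tau_{k+1}^{\rm long}\le1/\mu$ [11, Lemma 2.4]. If $s_k=0$, we set both equal to the previous stepsize.

### 2.2. Algorithm

> **Algorithm 1** SVRG with a switching rule
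>
> **Require:** $\tilde w_0$, epoch length $T$, initial learning rate $\eta_0=\tau_0/T$
>
> For $k=0,1,\dots$:
> 1. Set $w_0=\tilde w_k$ and $\eta_k=\tau_k/T$.
> 2. For $t=0,\dots,T-1$, draw $i_t$ uniformly and independently, and set $w_{t+1}=w_t-\eta_k(\nabla f_{i_t}(w_t)-\nabla f_{i_t}(\tilde w_k)+g_k)$.
> 3. Set $\tilde w_{k+1}=w_T$.
> 4. Choose $\tau_{k+1}=\tau_{k+1}^{\rm long}$ (written $r_k=1$) or $\tau_{k+1}=\tau_{k+1}^{\rm short}$ (written $r_k=1/2$).

STSG chooses the short step exactly when $s_k^\top y_k<\epsilon$. The ratio test chooses it exactly when $\tau_{k+1}^{\rm short}/\tau_{k+1}^{\rm long}\le\epsilon$. A *pattern* is a sequence $(r_k)$ fixed before the run. The numbers in Eq. (2) satisfy $B_k\ge1$ and $B_k=r_k(1+B_{k+1})$.

**Definition 2.1.** For $\kappa\ge400$, let $\Lambda=\frac14\ln\kappa$. Given a pattern, run the recursion

$$b_k=\min\{\Lambda,\ r_k(1+b_{k+1})\}\tag{3}$$

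backward from $b_M=\Lambda$, and let $M\to\infty$. With the limiting values, put

$$V_N=\sum_{k=0}^{N-1}\kappa^{-1/b_k}.$$

**Remark 1.** The recursion is monotone and preserves $[1,\Lambda]$, so the limits exist and satisfy Eq. (3). Dropping the minima gives $b_k\le B_k+r_k\cdots r_{M-1}\Lambda$ for every $M>k$, and hence $b_k\le B_k$. If $B\le\Lambda$, backward induction gives the reverse inequality, so $b_k=B_k$.

### 2.3. Convergence analysis

**Assumption 1.** Each $f_i$ is convex with an $L$-Lipschitz gradient, $F-\frac\mu2\|\cdot\|^2$ is convex, and $\kappa=L/\mu\ge400$.

**Assumption 2.** The first stepsize satisfies $1/L\le\tau_0\le1/\mu$.

Dividing the functions by $\mu$ and multiplying the stepsizes by $\mu$ leaves the iterates unchanged. In all proofs we therefore take

$$\mu=1,\qquad L=\kappa,\qquad1/\kappa\le\tau_k\le1.$$

Throughout this subsection, Assumptions 1 and 2 hold and $T\ge2200\kappa^3$. The three lemmas apply to any switching rule.

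Compare epoch $k$ with the exact gradient path $u_0=\tilde w_k$, $u_{t+1}=u_t-\eta_k\gamma_t$, where $\gamma_t=\nabla F(u_t)$. The map $w\mapsto w-\eta_k\nabla F(w)$ is the gradient of a convex function and is $(1-\eta_k)$-Lipschitz. Its co-coercivity at $u_t,u_{t+1}$ gives

$$\|\gamma_{t+1}\|^2\le(1-\eta_k)\gamma_{t+1}^\top\gamma_t.$$

Convexity also gives $F(u_t)-F(u_{t+1})\ge\eta_k\gamma_{t+1}^\top\gamma_t$. Hence

$$\|\gamma_{t+1}\|\le(1-\eta_k)\|\gamma_t\|,\qquad F(u_0)-F(u_T)\ge\tau_k\|\gamma_T\|^2.\tag{4}$$

Define the relative progress, the relative noise, and their truncated sum by

$$d_k=1-\frac{\|\gamma_T\|}{\|g_k\|},\qquad\xi_k=\frac{\kappa\|\tilde w_{k+1}-u_T\|}{\|g_k\|},\qquad\Delta_k=\min\{1,d_k+\xi_k\}.$$

If $g_k=0$, take $d_k=1$ and $\xi_k=0$. Then $d_k\ge1-e^{-\tau_k}\ge0.63\tau_k$, and

$$(1-d_k-\xi_k)\|g_k\|\le\|g_{k+1}\|\le(1-d_k+\xi_k)\|g_k\|.\tag{5}$$

**Lemma 2.2.** *Let $\mathbb E_k$ denote expectation given the history at the start of epoch $k$. Then $\mathbb E_k[e^{\Delta_k}\|g_{k+1}\|^2]\le\|g_k\|^2$.*

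*Proof.* Drop the index $k$, and put $A_t=\mathbb E\|w_t-u_t\|^2$. The exact gradient step is nonexpansive and the sampling error has conditional mean zero. Using co-coercivity of each $f_i$, we obtain

$$\begin{aligned}A_{t+1}&\le A_t+\eta^2\,\mathbb E\|\nabla f_{i_t}(w_t)-\nabla f_{i_t}(u_0)\|^2\\&\le(1+2\eta^2\kappa^2)A_t+2\eta^2\kappa(u_t-u_0)^\top(\gamma_t-\gamma_0)\\&\le(1+2\eta^2\kappa^2)A_t+4\eta^2\kappa\tau\|g\|^2.\end{aligned}$$

Thus $A_T\le5\kappa\tau^3\|g\|^2/T$, and so $\mathbb E\xi^2\le\tau^2/440\le(d/13)^2$.

Since $e^\Delta\le e^d(1+2\min\{\xi,1\})$, we have

$$e^\Delta(1-d+\xi)^2\le e^d\big[(1-d)^2+4\xi+7\xi^2\big].$$

The expectation of the right side is at most $1-d+\frac{59e}{169}d\le1$. Eq. (5) completes the proof. ∎

It remains to bound $\sum\Delta_k$ from below. The next lemma shows that slow progress forces a large next stepsize, provided that progress stays slow for as long again after the epoch.

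**Lemma 2.3.** *Let $j<m$, and suppose that $R=\tau_{j+1}+\dots+\tau_m\ge\tau_j$ and $D=\Delta_j+\dots+\Delta_m\le1/10$. Then*

$$\tau_{j+1}^{\rm long}\ge\frac{\tau_j}{250D},\qquad\tau_{j+1}^{\rm short}\ge\tau_{j+1}^{\rm long}\tau_{j+1}^{\rm short}\ge\frac{\tau_j^2}{250D}.$$

*In particular, $\tau_j^{1/r_j}\le250D\,\tau_{j+1}$.*

*Proof.* By homogeneity, assume $\|g_j\|=1$. Let $j\le k\le m$. Since $1/\kappa\le\tau_k$, the exact path of epoch $k$ satisfies $\|\tilde w_{k+1}-u_T\|\le\tau_k\xi_k\|g_k\|$. By Eq. (5), the norms of $g_k$, $g_{k+1}$ and $s_k/\tau_k$ are at most $e^D$. The norms of $g_{k+1}$ and $\gamma_T$ are at least $1-D$. Eq. (4) and convexity now yield

$$F(\tilde w_k)-F(\tilde w_{k+1})\ge\tau_k\big[(1-D)^2-De^{2D}\big]\ge(1-4D)\tau_k.\tag{6}$$

Put $v=-s_j/\tau_j$, $v'=(\tilde w_{j+1}-\tilde w_{m+1})/R$ and $\theta=\tau_j/(\tau_j+R)\le1/2$. By convexity and Eq. (6), each of

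$$g_j^\top v,\qquad g_{j+1}^\top v',\qquad g_j^\top(\theta v+(1-\theta)v')$$

is at least $1-4D$. The vectors $g_j,g_{j+1},v,v'$ have squared norm at most $e^{2D}\le1+3D$. Consequently, each of

$$\|g_j-v\|^2,\qquad\|g_{j+1}-v'\|^2,\qquad\theta\|g_j-v\|^2+(1-\theta)\|g_j-v'\|^2$$

is at most $14D$. It follows that $\|y_j\|^2\le(\sqrt{14}+\sqrt{28})^2D\le82D$, and that

$$\frac{s_j^\top y_j}{\tau_j}=\frac{1-\|g_{j+1}\|^2+\|y_j\|^2}{2}+(g_j-v)^\top y_j\le76D.$$

Finally, $\|s_j\|\ge\tau_jg_j^\top v\ge0.6\tau_j$. The claims follow because $\tau_{j+1}^{\rm long}\le1$ and the product of the two stepsizes is $\|s_j\|^2/\|y_j\|^2$. ∎

Fix a horizon $N$. Redefine $\Delta_N=1$ and put $Z=\sum_{k=0}^N\Delta_k$. For $0\le j\le N$, let $m(j)$ be the least $m\in(j,N]$ with $\tau_{j+1}+\dots+\tau_m\ge\tau_j$, or $N$ if there is none. Set

$$D_j=\Delta_j+\dots+\Delta_{m(j)}.$$

If $D_j\le1/10$, then $m(j)<N$ and Lemma 2.3 applies.

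**Lemma 2.4.** *For every $a>0$, we have $\sum_{j\le N:\ \tau_j\in[a,2a]}D_j\le3Z$. Consequently, $\sum_{j\le N}D_j\le6Z\ln\kappa$.*

*Proof.* Suppose that $j_1<j_2<j_3<j_4$ have stepsizes in $[a,2a]$. Then $\tau_{j_2}+\tau_{j_3}\ge\tau_{j_1}$, so $m(j_1)\le j_3<j_4$. Hence no index lies in four of the corresponding intervals $[j,m(j)]$. For the second claim, cover $[1/\kappa,1]$ by at most $2\ln\kappa$ intervals $[a,2a]$. ∎

**Theorem 2.5.** *Let Assumptions 1 and 2 hold, and let $T\ge2200\kappa^3$.*

*(i) For every pattern,*

$$\mathbb E\|g_N\|^2\le\exp\Big(1-\frac{V_N}{1500\ln^2\kappa}\Big)\|g_0\|^2.$$

*(ii) If the pattern has period $P$ and $B\le\Lambda$, then*

$$\mathbb E\|g_N\|^2\le\exp\Big(1-\frac{\lfloor N/P\rfloor\,\kappa^{-1/B}}{6000PB^2}\Big)\|g_0\|^2.$$

*Proof.* Lemma 2.2 gives $\mathbb E[e^{Z-1}\|g_N\|^2]\le\|g_0\|^2$. It is therefore enough to bound $Z$ from below on every sample path.

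Put $\chi_k=\tau_k^{1/b_k}\in[\kappa^{-1/b_k},1]$ and $b=\sup_kb_k$. Call $j$ *costly* if $D_j\ge\chi_j/500$. The index $N$ is costly. If $j$ is not costly, Eq. (3) and Lemma 2.3 give

$$\chi_j^{1+b_{j+1}}\le\tau_j^{1/r_j}\le\tfrac12\chi_j\chi_{j+1}^{b_{j+1}},$$

so $\chi_{j+1}\ge2^{1/b}\chi_j$. Assign each $k<N$ to the first costly $j\ge k$. Then

$$\chi_j\ge2^{(j-k)/b}\chi_k.\tag{7}$$

(i) We have $(1-2^{-1/b})^{-1}\le2b\le2\Lambda$. By Eq. (7) and Lemma 2.4,

$$V_N\le\sum_{k<N}\chi_k\le2\Lambda\sum_{j\text{ costly}}\chi_j\le1000\Lambda\sum_jD_j\le1500Z\ln^2\kappa.$$

(ii) Now $b_k=B_k$. Put $\delta=\kappa^{-1/B}$. At least $\lfloor N/P\rfloor$ indices $k<N$ have $B_k=B$, and they satisfy $\chi_k\ge\delta$. Say that a costly $j$ has level $i\ge0$ if

$$2^{i/B}\delta\le\chi_j<2^{(i+1)/B}\delta.$$

By Eq. (7), each of the indices above is assigned to a $j$ that has a level, and a $j$ of level $i$ receives at most $i+1$ of them.

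For a fixed level and a fixed residue modulo $P$, the values $\tau_j=\chi_j^{B_j}$ lie in one interval $[a,2a]$. By Lemma 2.4, at most $1500PZ\,2^{-i/B}/\delta$ costly indices have level $i$. Therefore

$$\lfloor N/P\rfloor\le\frac{1500PZ}{\delta}\sum_{i\ge0}(i+1)2^{-i/B}\le\frac{6000PB^2Z}{\delta}.\qquad∎$$

**Theorem 2.6.** *Let Assumptions 1 and 2 hold, and let $T\ge2200\kappa^3$. Suppose that the problem is fixed and each $r_k$ is chosen by an independent fair coin. Then*

$$\mathbb E\|g_N\|^2\le\exp\Big(2-\frac{N}{48000\ln^2\kappa}\Big)\|g_0\|^2.$$

*Proof.* Let $\bar\tau_{k+1}$ be the geometric mean of the two stepsizes, and put $X_k=\ln(\tau_{k+1}/\bar\tau_{k+1})$. Given the history just before the toss, $X_k$ is symmetric and $|X_k|\le\frac12\ln\kappa$.

If $D_k\le1/2000$, Lemma 2.3 gives $\ln(\bar\tau_{k+1}/\tau_k)\ge\frac12\ln8>1$. Otherwise this logarithm is at least $-\ln\kappa$. In both cases it is at least $1-4000D_k\ln\kappa$. Summing and using Lemma 2.4, we get

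$$\ln\kappa\ge\ln\frac{\tau_N}{\tau_0}\ge N+\sum_{k<N}X_k-24000Z\ln^2\kappa.$$

With $\theta=1/(24000\ln^2\kappa)$, this implies $\sum_{k<N}(\Delta_k-\theta X_k)\ge\theta N-2$ on every path.

The conditional mean of $e^{-\theta X_k}$ before the toss is at most $\cosh(\frac\theta2\ln\kappa)\le e^{\theta/2}$. Applying this bound and Lemma 2.2 in turn gives

$$e^{\theta N-2}\,\mathbb E\|g_N\|^2\le\mathbb E\Big[e^{\sum_{k<N}(\Delta_k-\theta X_k)}\|g_N\|^2\Big]\le e^{\theta N/2}\|g_0\|^2.\qquad∎$$

## 3. Worst-case examples

All examples have $f_1=\dots=f_n=F$. Thus $n$ is arbitrary, and the inner loop is exact gradient descent on every sample path. We keep $\mu=1$ and take $\tau_0=1/\kappa$. Any given $\eta_0>0$ is covered by multiplying $F$ by $1/(\kappa T\eta_0)$.

Within each epoch, the method will see a quadratic with two eigenvalues, $1$ and $\lambda$.

**Lemma 3.1.** *Consider an epoch with stepsize $\tau=T\eta$. Let $\lambda\ge1$, $\lambda\tau\ge1/2$ and $\eta\lambda<1$. Suppose that the gradient after $t$ inner steps is*

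$$\gamma_t=(1-\eta\lambda)^tp+(1-\eta)^tq,\qquad0\le t\le T,\tag{8}$$

*where $p\perp q$ and $p\ne0$. Then $\|\gamma_T\|\ge(1-\tau)\|q\|$, and the next stepsizes satisfy*

$$\tau^{\rm long}=\frac{\lambda^{-2}+z}{\lambda^{-1}+z}\le\frac1\lambda+\lambda z,\qquad\frac1\lambda\le\tau^{\rm short}=\frac{\lambda^{-1}+z}{1+z}\le\frac1\lambda+z,\tag{9}$$

*where $0\le z\le7\tau^2\|q\|^2/\|p\|^2$. If also $\|p\|^2\ge16\delta\|q\|^2$ with $0<\delta\le1/5$, then*

$$\lambda=\frac1{2\tau}\ \Longrightarrow\ \tau^{\rm long}<\frac\tau\delta,\qquad\quad\lambda=\frac\kappa2\ \Longrightarrow\ \tau^{\rm short}<\frac2\kappa+\frac{\tau^2}{2\delta}.\tag{10}$$

*Proof.* Put $\alpha=1-(1-\eta\lambda)^T\ge1-e^{-1/2}$ and $\beta=1-(1-\eta)^T\le\tau$. Summing Eq. (8) gives

$$-s=\frac\alpha\lambda p+\beta q,\qquad-y=\alpha p+\beta q.$$

Eq. (9) follows with $z=\beta^2\|q\|^2/(\alpha^2\|p\|^2)$, and $\alpha^{-2}<7$ gives the bound on $z$. Substituting $z\le7\tau^2/(16\delta)$ gives Eq. (10). The bound on $\|\gamma_T\|$ follows from orthogonality. ∎

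By the *standard choice* in epoch $k$ we mean $\lambda=1/(2\tau_k)$ if $r_k=1$, and $\lambda=\kappa/2$ if $r_k=1/2$. When $1/\kappa\le\tau_k\le1/5$, it satisfies $1\le\lambda\le\kappa/2$ and $\lambda\tau_k\ge1/2$.

### 3.1. An example in the plane

**Theorem 3.2.** *Let a pattern have $B<\infty$. Let $\kappa\ge4\cdot100^B$, $\delta=(4/\kappa)^{1/B}$ and $T\ge\delta\kappa/2$. There is a problem on $\mathbb R^2$ satisfying Assumptions 1 and 2 on which Algorithm 1 has*

$$\|g_k\|\ge(1-33\delta)^k\|g_0\|>0\qquad\text{for all }k.$$

*Proof.* Note that $\delta\le1/100$. Define the acute angle $\phi$ by $\tan^2\phi=16\delta$, and put $a_\pm=(\sin\phi,\pm\cos\phi)$. The open cone

$$K=\{g:\ a_+^\top g>0,\ a_-^\top g>0\}$$

consists of the vectors at an angle less than $\phi$ from $(1,0)$. We construct

$$F(w)=\tfrac12\|w\|^2+h_+(a_+^\top w)+h_-(a_-^\top w),\tag{11}$$

where the $h_\pm'$ are nondecreasing and $(\kappa/2-1)$-Lipschitz. Every such $F$ satisfies Assumption 1.

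Start from $\tilde w_0=0$, and let $h_\pm'=\sigma$ on $[0,\infty)$, where $\sigma>0$ is arbitrary. We maintain three properties:

- $h_\pm'$ has been defined exactly on $[a_\pm^\top\tilde w_k,\infty)$;
- $g_k\in K$;
- $1/\kappa\le\tau_k<\delta^{B_k}$.

They hold for $k=0$, because $g_0=\sigma(a_++a_-)$ and $\delta^{B_0}\ge4/\kappa$.

In epoch $k$, let $a\in\{a_+,a_-\}$ maximize $a^\top g_k$. Put $p=(a^\top g_k)a$ and $q=g_k-p$. The vector $q$ lies on the boundary ray of $K$ farther from $g_k$, so its angle with $g_k$ lies in $[\phi,2\phi)$. Thus

$$\tan\phi\le\frac{\|p\|}{\|q\|}\le\tan2\phi,\qquad\|q\|\ge\|g_k\|\cos2\phi\ge(1-32\delta)\|g_k\|.\tag{12}$$

Make the standard choice of $\lambda$. Since $\tau_k<\delta$ and $T\ge\delta\kappa/2$, we have $\eta_k\lambda<1$. Define $\gamma_t$ by Eq. (8), and put $w_{t+1}=w_t-\eta_k\gamma_t$. Each $\gamma_t$ is a positive multiple of $g_k$ plus a nonnegative multiple of $q$, so it lies in $K$. Hence both $a_+^\top w_t$ and $a_-^\top w_t$ strictly decrease into intervals on which nothing has yet been defined.

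Extend the derivative belonging to $a$ continuously over its interval with slope $\lambda-1$, and extend the other with slope $0$. Then

$$\nabla F(w_{t+1})-\nabla F(w_t)=-\eta_k\big(I+(\lambda-1)aa^\top\big)\gamma_t=\gamma_{t+1}-\gamma_t.$$

So the $w_t$ are the actual inner iterates, and Lemma 3.1 applies. It gives $\tau_{k+1}\ge1/\kappa$. If $r_k=1$, then

$$\tau_{k+1}<\delta^{B_k-1}=\delta^{B_{k+1}}.$$

If $r_k=1/2$, then $2B_k-1=B_{k+1}$, and

$$\tau_{k+1}<\tfrac12\delta^B+\tfrac12\delta^{2B_k-1}\le\delta^{B_{k+1}}.$$

This closes the induction. If part of the line is never reached, extend $h_\pm'$ there continuously by a constant. Finally, $\|g_{k+1}\|\ge(1-\delta)\|q\|\ge(1-33\delta)\|g_k\|$. ∎

**Remark 2.** Along the run, $\nabla F(w)-w$ lies in $K$, which is contained in the cone generated by $a_\pm$. Hence $h_\pm'\ge0$. Eq. (11) is therefore an $l_2$-regularized classification objective with two signed samples $-a_\pm$, each with its own convex nonincreasing margin loss.

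**Corollary 1.** *Let $\kappa\ge400$, $T\ge2$, $\eta_0>0$ and $\epsilon>0$. There is a problem on $\mathbb R^2$ satisfying Assumptions 1 and 2 on which STSG has, for all $k$,*

$$\|g_k\|\ge\Big(1-\frac{132}\kappa\Big)^k\|g_0\|,\qquad\|\tilde w_k-w_*\|\ge\frac1\kappa\Big(1-\frac{132}\kappa\Big)^k\|\tilde w_0-w_*\|>0.$$

*The same holds for the ratio test if $\epsilon\ge25600/\kappa$.*

*Proof.* Apply Theorem 3.2 to the all-short pattern, for which $B=1$ and $\delta=4/\kappa$. The distance bound follows from $\|g_k\|/\kappa\le\|\tilde w_k-w_*\|\le\|g_k\|$. It remains to check that both tests always choose the short step.

The proof of Lemma 3.1 shows that $s_k^\top y_k\le\|g_k\|^2\le\|g_0\|^2$. Thus STSG always chooses the short step if $\sigma$ is small enough. This remains true after $F$ is scaled to match $\eta_0$.

For the ratio test, we have $\beta\ge\tau_k/2\ge\delta/8$ and $\tan^22\phi\le100\delta$. Eq. (12) then gives $z\ge\delta/6400$. Also $\lambda^{-1}+z<\delta$. By Eq. (9),

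$$\frac{\tau^{\rm short}}{\tau^{\rm long}}\le\frac{(\lambda^{-1}+z)^2}{z}\le6400\delta=\frac{25600}\kappa.\qquad∎$$

Hence any bound $O(\rho^k)$ on the squared distance for STSG over this class must have $\rho\ge1-264/\kappa$, however large $T$ is. In the worst case, STSG needs at least the same order of full gradients as gradient descent with stepsize $1/L$.

### 3.2. An example for an arbitrary pattern

An irregular pattern requires the ratio $\|p\|/\|q\|$ to change with $k$. We arrange this by adding at most one coordinate per epoch.

**Theorem 3.3.** *Let $\kappa\ge400$ and $T\ge\kappa$. For every pattern and every $N$, there is a problem in dimension at most $N+1$, satisfying Assumptions 1 and 2, on which*

$$\|g_N\|\ge\exp(-160V_N\ln\kappa)\,\|g_0\|>0.$$

*Proof.* We build a separable function $F(w)=\sum_jh_j(w^j)$, where each $h_j'$ is continuous and piecewise linear with slopes in $[1,\kappa]$. Start in one dimension with $\tilde w_0=0$ and $h'(u)=1+u$ for $u\ge0$. At the start of epoch $k$, all coordinates of $g_k$ will be positive, and $h_j'$ will be defined exactly on $[\tilde w_k^j,\infty)$.

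A coordinate can be split without changing the history. Given $c_1,c_2>0$ with $c_1^2+c_2^2=1$, replace $h(u)$ by

$$c_1^2h(u_1/c_1)+c_2^2h(u_2/c_2).$$

The isometry $u\mapsto(c_1u,c_2u)$ carries all earlier iterates and gradients to those of the new function. The slopes and the stepsizes are unchanged.

After at most one split, we can therefore write $g_k=p+q$ with disjoint supports and with any prescribed positive value of $\|p\|/\|q\|$. Continue $h_j'$ with slope $\lambda\in[1,\kappa/2]$ on the support of $p$, and with slope $1$ elsewhere. Since $\eta_k\lambda<1$, all gradient coordinates stay positive, all coordinates of $w_t$ decrease, and Eq. (8) holds. After the last epoch, extend every $h_j'$ with slope $1$.

To choose the parameters, put

$$m_k=(4/\kappa)^{1/b_k},\qquad x_0=m_0,\qquad x_{k+1}=\max\{m_{k+1},\,e^{-1/\Lambda}x_k\}.$$

Since $m_k\le4\kappa^{-1/b_k}$ and $b_k\le\Lambda$, we have

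$$x_k\le4e^{-4},\qquad\sum_{k<N}x_k\le4(1+\Lambda)V_N,\qquad x_{k+1}^{b_{k+1}}\ge\max\Big\{\frac4\kappa,\ \frac{x_k^{b_{k+1}}}e\Big\}.\tag{13}$$

We maintain $1/\kappa\le\tau_k\le x_k^{b_k}$, which holds for $k=0$. The lower bound is preserved by Eq. (9). For the upper bound there are two cases.

*Case 1: $b_k=r_k(1+b_{k+1})$.* Put $\delta=ex_k\le1/5$, take $\|p\|^2=16\delta\|q\|^2$, and make the standard choice of $\lambda$. Then $\tau_k^{1/r_k}/\delta\le x_k^{b_{k+1}}/e$. Eqs. (10) and (13) give $\tau_{k+1}\le x_{k+1}^{b_{k+1}}$ for either value of $r_k$. Moreover,

$$\frac{\|g_{k+1}\|}{\|g_k\|}\ge\frac{1-x_k}{\sqrt{1+16ex_k}}\ge e^{-24x_k}.$$

*Case 2: $b_k=\Lambda<r_k(1+b_{k+1})$.* Take $\|p\|=\kappa\|q\|$ and $\lambda=\kappa/2$. Then $z\le\kappa^{-2}$, and Eq. (9) gives $\tau_{k+1}<4/\kappa\le x_{k+1}^{b_{k+1}}$. Since $\kappa^{-1/b_k}=e^{-4}$,

$$\frac{\|g_{k+1}\|}{\|g_k\|}\ge\frac{1-x_k}{\sqrt{1+\kappa^2}}\ge\kappa^{-2}=\exp\big(-8e^4\Lambda\,\kappa^{-1/b_k}\big).$$

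Multiplying over the epochs, we obtain

$$\ln\frac{\|g_0\|}{\|g_N\|}\le\big(96(1+\Lambda)+8e^4\Lambda\big)V_N\le160V_N\ln\kappa.\qquad∎$$

### 3.3. Comparison of the bounds

Fix a pattern, $\kappa$ and $T$. Let $\mathcal E_N$ be the supremum of $\mathbb E\|g_N\|^2/\|g_0\|^2$ over all dimensions, problems and initializations satisfying Assumptions 1 and 2 with $g_0\ne0$. Theorems 2.5, 3.2 and 3.3 combine as follows.

**Corollary 2.** *Let $\kappa\ge400$ and $T\ge2200\kappa^3$. For every pattern and every $N$,*

$$\frac{V_N}{1500\ln^2\kappa}-1\le\ln\frac1{\mathcal E_N}\le320V_N\ln\kappa.$$

*Suppose also that the pattern is periodic and contains a short step, and that $\kappa\ge4\cdot100^B$. Then for $0<\zeta\le1/2$, the least $N$ with $\mathcal E_N\le\zeta$ is*

$$\Theta\big(\kappa^{1/B}\ln(1/\zeta)\big),$$

*with constants depending only on the pattern.*

To evaluate $B_k$ for a pattern with infinitely many short steps, read the pattern from position $k$. Let $G_i$ be the number of long steps preceded by exactly $i$ short steps. Eq. (2) becomes

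$$B_k=1+G_0+\frac{G_1}2+\frac{G_2}4+\cdots.\tag{14}$$

**Table 1.** Exact exponents for some periodic patterns (L is long, S is short).

| One period | Exponent $1/B$ |
|---|---|
| S | $1$ |
| LSS | $3/7$ |
| LS | $1/3$ |
| LLSSLS | $7/25$ |
| LLSS | $3/11$ |
| LLSLSS | $7/27$ |
| $\mathrm L^m\mathrm S^l$ | $(2^l-1)/(2^l(m+1)-1)$ |

The third to sixth rows all use the long step half of the time, yet their exponents differ. The patterns LLSSLS and LLSLSS are reversals of each other up to a shift, so even the direction of time matters. Eq. (14) also shows that one long step per period already brings the exponent below $1/2$.

**Corollary 3.** *There are absolute constants $c,C,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$ and $T\ge2200\kappa^3$. For almost every pattern under fair coin tossing, and all sufficiently large $N$,*

$$\frac{c}{\ln^2\kappa}\,4^{-\sqrt{\log_2\kappa}}\le\frac1N\ln\frac1{\mathcal E_N}\le C\ln^2\kappa\cdot4^{-\sqrt{\log_2\kappa}}.$$

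*Proof.* Each $b_k$ is the same measurable function of the shifted pattern. By Birkhoff's ergodic theorem, $V_N/N\to\mathbb E\kappa^{-1/b_0}$ almost surely. Put $\ell=\sqrt{\log_2\kappa}$ and $m=\lceil\ell\rceil$, so that $m\le\Lambda$ for large $\kappa$.

With probability $2^{-m}$, the first $m$ steps are long, and then $b_0\ge m$. Hence

$$\mathbb E\kappa^{-1/b_0}\ge2^{-m-\ell^2/m}\ge\tfrac12\,4^{-\ell}.$$

Conversely, $b_0+\ell^2/b_0\ge2\ell$ gives $\kappa^{-1/b_0}\le4^{-\ell}2^{b_0}$. The $G_i$ in Eq. (14) are independent, with $\Pr(G_i=j)=2^{-j-1}$. Since $b_0\le\min\{\Lambda,B_0\}$,

$$\mathbb E2^{b_0}\le2\,\mathbb E2^{\min\{\Lambda,G_0\}}\prod_{i\ge1}\mathbb E2^{2^{-i}G_i}\le(\Lambda+3)\prod_{i\ge1}\frac1{2-2^{2^{-i}}}.$$

The product converges, so $\mathbb E\kappa^{-1/b_0}=O(4^{-\ell}\ln\kappa)$. Apply Corollary 2. ∎

In Corollary 3 the hard problem is chosen after the tosses, and in Theorem 2.6 it is chosen before them. The resulting gap exceeds every power of $\log\kappa$.

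## 4. Conclusions

The dependence on $\kappa$ in the rate of Shao, Xue, Yu and Zheng is sharp for their switching test, for every epoch length $T\ge2$. Other ways of switching do better. Under Assumptions 1 and 2 and with $T\ge2200\kappa^3$, a dyadic recursion determines the worst-case progress of every prescribed pattern up to logarithmic factors. It also gives the exact exponent of every periodic pattern that contains a short step.

The upper bounds need epochs of order $\kappa^3$, as in [12] but with a larger constant. We have not determined the shortest epoch length for which they hold. The examples depend on the parameters of the method, and they have Lipschitz gradients without being twice continuously differentiable. They limit guarantees for the general smooth strongly convex class, and do not show that STSG is slow on logistic regression.
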